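# Online Regression Competitive with Predictors That Seldom Revise the Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which changing predictors an online learner can compete with when there is no norm to measure change and no distribution generating the signals. We measure a changing predictor by its *churn* $V$, the total amount by which it revises its predictions on signals already seen. The answer is governed by the eluder dimension $d(\varepsilon)$ of the class of prediction rules. For an arbitrary class, regret $o(T)$ is achievable against churn $o(T^2)$ if and only if $d(\varepsilon)$ is finite at every scale. For every binary class and all large $V$, the optimal number of mistakes is $\sqrt{dV}$ up to a factor of order $\sqrt{\ln 2d}$. For every convex class we give an algorithm with regret $\sup_\varepsilon\min\{\varepsilon T,\sqrt{\varepsilon d(\varepsilon)(V+T)}\}$ up to logarithmic factors. For the unit ball of any reproducing kernel Hilbert space with a bounded kernel, it runs in polynomial time and, for $V\ge T$, is optimal up to logarithmic factors.

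## 1 Introduction

In online regression a learner receives signals $x_1,x_2,\dots$ one at a time and must guess each outcome $y_t$ before it is disclosed. Its regret is the excess of its total square loss over that of a competitor. Our competitors are changing predictors, which use a rule $f_t$ from a class $\mathcal F$ on trial $t$.

Busuttil and Kalnishkan [1] applied Vovk's Aggregating Algorithm [2] to rules changing in a reproducing kernel Hilbert space (RKHS). For bounded $\|f_1\|$ they obtained regret $O(\sqrt T+T\sqrt s)$, where $s$ bounds $\sum_t\|f_t-f_{t-1}\|^2$. Their aim was to identify a wide family of competitors against which the regret is $o(T)$. Other work, going back to [3], uses the path length $P=\sum_t\|f_t-f_{t-1}\|$. On bounded Euclidean domains the optimal rate for convex losses is $\sqrt{T(1+P)}$ [4]. For exp-concave losses in dimension $n$ the leading term is $n^{1/3}T^{1/3}P^{2/3}$ up to logarithms [5, 6]. Recent kernel bounds appear in [7].

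All these bounds need a norm, and they charge for movement whether or not it affects predictions on the data. The theory of drifting concepts [8, 9] uses a more direct measure, the probability $\Delta$ that consecutive rules disagree on a random signal. It gives the error rate $O(\sqrt{\mathrm{VC}\cdot\Delta})$, but it requires independent random signals.

In this paper we keep the direct measure and remove the randomness. The signals and outcomes are arbitrary, and the competitor is charged its churn

$$V=\sum_{t=2}^T\ \sum_{i<t}|f_t(x_i)-f_{t-1}(x_i)|\ . \tag{1}$$

The word is borrowed from the practice of updating deployed models [10]. If each step moves past predictions by about $\Delta$ on average, then $V$ is of order $\Delta T^2$. We prove three results in terms of the eluder dimension of Russo and Van Roy [11].

1. For any class, every churn budget $o(T^2)$ admits regret $o(T)$ exactly when the eluder dimension is finite at every scale (Corollary 1).
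2. For any binary class and all large $V$, the optimal number of mistakes is $\sqrt{dV}$ up to a factor $O(\sqrt{\ln 2d})$ (Corollary 2). The classical rate thus survives with the eluder dimension $d$ in place of the VC dimension. The Littlestone dimension, which governs fixed targets [12], does not control it.
3. For the unit ball of any RKHS with a bounded kernel, we determine the minimax regret for $V\ge T$ up to logarithmic factors and attain it in polynomial time (Corollary 3). The upper bound holds for all pointwise closed convex classes (Theorem 3).

The closest models are those of [1] and [8, 9]. To our knowledge, regret against (1) has not been studied before. Our bounds and path-length bounds are incomparable: churn can vanish while the path length is linear in $T$, whereas path-length bounds remain useful in infinite eluder dimension. That dimension is mostly known as a sufficient condition for efficient exploration. Variants of it occur in lower bounds for contextual bandits [13] and in the study of disagreement [14].

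Several tools are borrowed. The greedy layers of Sect. 3.1 come from a counting argument in [11], and the vote in Theorem 2(ii) is the halving method of [12]. The algorithm of Sect. 3.2 averages minimisers of a perturbed work function, as does Sellke's functional Steiner point [15], and its analysis uses the perturbed-leader technique [16, 17]. Its heavy-tailed weights imitate Cauchy sketches of the $\ell_1$ norm [18]. We also use chaining, as in [19], and the symmetry behind the sampling lemma of [20].

## 2 Background

This section fixes notation and recalls the one learning-theoretic result on which our proofs rely. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1 Protocol and Loss

Let $X$ be a set of signals and let $T\ge2$ be known. A strategy $S$ plays as follows.

**for** $t=1,\dots,T$ **do**
  $S$ reads $x_t\in X$
  $S$ announces $\gamma_t\in\mathbb R$
  $S$ reads $y_t\in[-1,1]$
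**end for**

Its loss is $\mathrm L_T(S)=\sum_t(y_t-\gamma_t)^2$. We consider deterministic strategies, since averaging a randomised one cannot increase its expected square loss.

### 2.2 Changing Predictors

Fix a nonempty class $\mathcal F$ of functions $X\to[-1,1]$. A *changing predictor* is a sequence $\mathbf f=(f_1,\dots,f_T)$ in $\mathcal F$. Its loss is $\mathrm L_T(\mathbf f)=\sum_t(y_t-f_t(x_t))^2$, and its churn $V(\mathbf f)\le T(T-1)$ is given by (1). The minimax regret is

$$\mathrm{Reg}_T(V)=\inf_S\ \sup\ \bigl(\mathrm L_T(S)-\mathrm L_T(\mathbf f)\bigr)\ ,$$

where the supremum is over all data and all $\mathbf f$ with $V(\mathbf f)\le V$.

A class is *binary* if its functions take values in $\{0,1\}$. For binary classes we also consider classification: $y_t=f_t(x_t)$, predictions lie in $\{0,1\}$, and the horizon is arbitrary and unknown. Let $M(V)$ be the least number of mistakes that a deterministic strategy can guarantee against churn at most $V$.

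### 2.3 The Eluder Dimension

Let $\mathcal D=\{f-h: f,h\in\mathcal F\}$. For a finite list $B$ of signals put $\|D\|_B^2=\sum_{z\in B}D(z)^2$. We identify a set of trials with the list of their signals.

For $\varepsilon\ge0$, a signal $x$ is *$\varepsilon$-dependent* on $B$ if

$$D\in\mathcal D,\quad \|D\|_B\le\varepsilon\quad\Longrightarrow\quad |D(x)|\le\varepsilon\ ,$$

and *$\varepsilon$-independent* of $B$ otherwise. Enlarging $B$ preserves dependence. The *eluder dimension* $d(\varepsilon)$ is the supremum of the lengths of sequences in which each signal is $\varepsilon$-independent of its predecessors. (The definition in [11] also maximises over larger scales, which we do not need.) For binary classes we write $d=d(0)$ and assume $1\le d<\infty$.

The *strict* dimension $d^\circ(\varepsilon)\le d(\varepsilon)$ is defined in the same way, except that the witness $D$ must vanish on the predecessors. Finally, put

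$$R(T,V)=\sup_{0<\varepsilon\le1}\ \min\Bigl\{\varepsilon T,\ \sqrt{\varepsilon\, d(\varepsilon)\,V}\Bigr\}\ . \tag{2}$$

### 2.4 The Aggregating Algorithm (AA)

**Theorem 1 ([2]).** *Let $P_0$ be a prior on a pool of experts, and let the outcomes lie in $[-1,1]$. If every expert in a set $\Theta$ has loss at most $L$, then the AA with learning rate $1/2$ satisfies*

$$\mathrm L_T(\mathrm{AA})\le L+2\ln\frac1{P_0(\Theta)}\ .$$

## 3 Algorithms

Both algorithms follow the competitor through its values on a small share of the past signals. Such a share carries little of the churn, yet it determines the value at most new signals. The auxiliary lemmas are proved in the appendix.

### 3.1 Arbitrary Classes: the Anchor Algorithm

The parameters are a scale $\varepsilon$, a tolerance $\delta$, a finite grid $G\subseteq[-1,1]$ and a number $\tau>0$. We use two settings.

- For a binary class, $\varepsilon=\del=0$ and $G=\{0,1\}$.
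- In general, $0<\varepsilon\le1$ with $d(\varepsilon)<\infty$. We put $d=\max\{1,d(\varepsilon)\}$ and $\delta=\varepsilon/(2\sqrt d)$. The grid has $\lceil2/\delta\rceil$ points and comes within $\delta/2$ of every number in $[-1,1]$.

The trials are sorted online into layers $B_1,B_2,\dots$, initially empty. The *level* of trial $t$ is the least $\ell$ for which $x_t$ is $\varepsilon$-independent of the current $B_\ell$, and $t$ is appended to that layer. If there is no such $\ell$, the level is infinite. The layers are disjoint, and each has at most $d$ members.

An expert consists of an index $\ell\ge1$, a *free value* $v_t\in G$ for every trial, and an *instruction* for every pair $i<t$. An instruction is either "keep" or "write $v$" with $v\in G$. The members of $B_\ell$ are the expert's *anchors*, and it holds one register for each. On trial $t$ it acts as follows.

1. It applies the instruction for $(i,t)$ to the register of each earlier anchor $i$.
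2. If the level of $t$ is at most $\ell$, it predicts $v_t$. If the level equals $\ell$, it also stores $v_t$ in the new register.
3. Otherwise it selects, by a fixed rule, some $h\in\mathcal F$ whose values at the anchors are within $\delta$ of the registers, and predicts $h(x_t)$. If there is no such $h$, it predicts $0$.

Under the prior, all components are independent. The index $\ell$ has probability $2^{-\ell}$, values are uniform on $G$, and an instruction is a "write" with probability $1/(1+\tau d)$. The Anchor Algorithm is the AA applied to this pool.

### 3.2 Convex Classes: the Perturbed Path Algorithm

Now let $\mathcal F$ be convex and closed in the topology of pointwise convergence. Put $J=\lceil\log_2T\rceil$ and fix $\lambda\ge1$. Attach two random variables to each trial $i$, all of them independent:

- a *rank* $r_i\in\{0,\dots,J\}$ with $\Pr\{r_i\ge r\}=2^{-r}$ for $0\le r\le J$;
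- a variable $Z_i$ with density $\cos^2(\pi z/2)$ on $[-1,1]$.

The price of revising the prediction at $x_i$ is $w_i=\pi(J+1)2^{r_i}/\lambda$. Since $\mathbb E\,2^{r_i}=1+J/2$, we have

$$\mathbb E\,w_i\le\pi(J+1)^2/\lambda\ . \tag{3}$$

Let $g_s=(\gamma_s-y_s)/2$. For $h\in\mathcal F$ define the work function

$$W_t(h)=\min\Bigl\{\sum_{s<t}g_sh_s(x_s)+\sum_{s=2}^t\sum_{i<s}w_i\,|h_s(x_i)-h_{s-1}(x_i)|\ :\ h_1,\dots,h_{t-1}\in\mathcal F,\ h_t=h\Bigr\}\ .$$

For $\mathbf u\in\mathbb R^{t-1}$, let $\hat h_t[\mathbf u]$ minimise

$$W_t(h)+\sum_{i<t}w_iu_i\,h(x_i) \tag{4}$$

over $\mathcal F$. Only the values at $x_1,\dots,x_t$ matter, so these are continuous problems on compact subsets of Euclidean space. We break ties lexicographically, which makes the choice measurable.

The prediction is

$$\gamma_t=\mathbb E\ \hat h_t[Z_1,\dots,Z_{t-1}](x_t)\ ,$$

where the expectation is over both the ranks and the $Z_i$. Hence $\gamma_t$ and $g_t$ are deterministic and lie in $[-1,1]$.

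The Perturbed Path Algorithm (PPA) runs a separate copy of this procedure for each $\lambda\in\{1,2,4,\dots,2^{2J}\}$ and merges the copies by the AA with a uniform prior. It needs to know neither the churn nor the eluder dimension.

### 3.3 The Kernel Form

Let $k$ be a kernel with $k(x,x)\le1$, and let $\mathcal F$ be the unit ball of its RKHS. This class is convex, symmetric and pointwise closed. If $\mathbf K$ is the kernel matrix of $x_1,\dots,x_t$, the attainable vectors of values are $\mathbf K^{1/2}\mathbf v$ with $\|\mathbf v\|\le1$.

Minimising (4) jointly over $h_1,\dots,h_t$ is therefore a second-order cone program with $O(t^2)$ variables. We may solve it to accuracy $1/T$ and, with high probability, estimate $\gamma_t$ to within $1/T$ from polynomially many samples. By the remark after Theorem 3, these approximations add $O(1)$ to the regret.

## 4 Upper Bounds

### 4.1 Anchor Algorithm Loss Upper Bound

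**Theorem 2.** *Let $\mathbf f$ be any changing predictor and let $V=V(\mathbf f)$.*

*(i) For a binary class and $\tau=T$, the loss of the Anchor Algorithm is at most*

$$\mathrm L_T(\mathbf f)+O\bigl(d+\sqrt{dV\ln(dT)}\bigr)\ .$$

*(ii) For a binary class there is a classification strategy, independent of $V$ and $T$, whose number of mistakes is at most*

$$4d+5\sqrt{dV\log_2(10d)}\ .$$

*(iii) In the general setting with $\tau=1/\varepsilon$, the loss of the Anchor Algorithm is at most*

$$\mathrm L_T(\mathbf f)+6\varepsilon T+O\Bigl(\bigl(d+d^{3/4}\sqrt{V/\varepsilon}\bigr)\ln(2d/\varepsilon)\Bigr)\ .$$

*Proof.* Say that an expert with index $\ell$ *follows* $\mathbf f$ if it behaves as follows. Every free value it uses is the grid point nearest to $f_t(x_t)$. It rewrites the register of anchor $i$ exactly when that register differs from $f_t(x_i)$ by more than $\delta$, and it then writes the nearest grid point.

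Such an expert always predicts within $\varepsilon$ of $f_t(x_t)$. This is clear on trials of level at most $\ell$. On any other trial $f_t$ is an admissible choice in step 3, and every admissible $h$ satisfies

$$\|h-f_t\|_{B_\ell}\le2\delta\sqrt d=\varepsilon\ .$$

Since $x_t$ is $\varepsilon$-dependent on $B_\ell$, we get $|h(x_t)-f_t(x_t)|\le\varepsilon$.

Let $N_\ell$ be the number of rewrites. Between one setting of register $i$ and the next, the value at $x_i$ moves by more than $\delta/2$. In the binary case it moves by $1$. This movement happens after trial $i$, so it is counted in (1). The layers are disjoint, and therefore

$$\sum_\ell N_\ell\le\kappa V\ ,$$

where $\kappa=1$ in the binary case and $\kappa=2/\delta$ otherwise.

To follow $\mathbf f$, an expert needs the right index, at most $\ell d$ prescribed free values, $N_\ell$ prescribed "write" instructions and at most $dT$ "keep" instructions. The prior mass $p_\ell$ of these experts thus satisfies

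$$p_\ell\ \ge\ 2^{-\ell}\,|G|^{-\ell d}\,\bigl(|G|(1+\tau d)\bigr)^{-N_\ell}\,e^{-T/\tau}\ .$$

Put $\alpha=2d\ln|G|$ and $\beta=\kappa V\ln(|G|(1+\tau d))$. For every integer $m\ge1$, some $\ell\le m$ has $N_\ell\le\kappa V/m$. For that $\ell$,

$$\ln(1/p_\ell)\le\alpha m+\beta/m+T/\tau\ .$$

Taking $m=\max\{1,\lceil\sqrt{\beta/\alpha}\,\rceil\}$ gives an index with

$$\ln(1/p_\ell)\le\alpha+2\sqrt{\alpha\beta}+T/\tau\ . \tag{5}$$

The experts that follow $\mathbf f$ have loss at most $\mathrm L_T(\mathbf f)+4\varepsilon T$. Theorem 1 and (5) now give (i) and (iii).

For (ii), take $\tau=4$. Predict by the prior-weighted majority of the experts that have been right on all retained trials. Retain a trial only if the majority errs. Otherwise erase it, restoring the layers and the trial counter.

After $M$ mistakes the surviving mass is at most $2^{-M}$. By the triangle inequality, erasing trials does not increase churn. The experts that follow $\mathbf f$ on the retained sequence never err on it, so (5), applied with $T=M$, yields

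$$M\le2d+\sqrt{8dV\log_2(10d)}+\frac{M}{4\ln2}\ .$$

Solving for $M$ proves (ii). ∎

### 4.2 PPA Loss Upper Bound

**Theorem 3.** *Let $\mathcal F$ be convex and pointwise closed. For all data and every changing predictor $\mathbf f$,*

$$\mathrm L_T(\mathrm{PPA})\le\mathrm L_T(\mathbf f)+64(J+1)^2\max\bigl\{1,\ R(T,\,V(\mathbf f)+T)\bigr\}\ .$$

*Proof.* Put $U=V(\mathbf f)+T$ and consider the copy with parameter $\lambda$. By convexity of the square loss, its regret is at most $4\sum_tg_t(\gamma_t-f_t(x_t))$. We bound this sum in five steps.

*Step 1: a potential.* Fix the ranks, and let $\mathbb E_Z$ denote expectation over the $Z_i$ alone. Define

$$\Phi_t=\mathbb E_Z\min_{h\in\mathcal F}\Bigl\{W_t(h)+\sum_{i<t}w_iZ_ih(x_i)\Bigr\}\ .$$

Then $\Phi_1=0$. Substituting the path $f_1,\dots,f_T,f_T$ and using $\mathbb E Z_i=0$ gives

$$\Phi_{T+1}\le\sum_tg_tf_t(x_t)+\sum_{t=2}^T\sum_{i<t}w_i|f_t(x_i)-f_{t-1}(x_i)|\ . \tag{6}$$

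Let $e_i$ be the functional $h\mapsto h(x_i)$, and write $\mathbf Z=(Z_1,\dots,Z_{t-1})$. For a linear combination $z$ of $e_1,\dots,e_t$, put

$$\Psi_t(z)=\mathbb E_Z\min_{h\in\mathcal F}\Bigl\{W_t(h)+\sum_{i<t}w_iZ_ih(x_i)+z(h)\Bigr\}\ ,$$

$$\Gamma_t(z)=\Phi_t+\mathbb E_Z\,z(\hat h_t[\mathbf Z])-\Psi_t(z)\ .$$

The function $\Psi_t$ is concave, so $\Gamma_t$ is convex.

The work function satisfies

$$W_{t+1}(h')=\min_h\Bigl\{W_t(h)+g_th(x_t)+\sum_{i\le t}w_i|h'(x_i)-h(x_i)|\Bigr\}\ .$$

Because $|Z_i|\le1$, we have $|h'(x_i)-h(x_i)|+Z_ih'(x_i)\ge Z_ih(x_i)$. Also $Z_th(x_t)\ge-1$. Hence

$$\Phi_{t+1}\ \ge\ \Psi_t(g_te_t)-w_t\ =\ \Phi_t+g_t\,\mathbb E_Z\hat h_t[\mathbf Z](x_t)-\Gamma_t(g_te_t)-w_t\ .$$

Sum over $t$, compare with (6), and average over the ranks. The signals and the $g_t$ do not depend on the ranks, so (3) gives

$$\sum_tg_t(\gamma_t-f_t(x_t))\le\frac{\pi(J+1)^2U}{\lambda}+\mathbb E\sum_t\Gamma_t(g_te_t)\ . \tag{7}$$

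*Step 2: two bounds on $\Gamma_t$.* Let $\operatorname{osc}(z)=\sup_{D\in\mathcal D}z(D)$, which is a seminorm. From $\Psi_t(z)\ge\Phi_t+\min_hz(h)$ we get

$$\Gamma_t(z)\le\operatorname{osc}(z)\ . \tag{8}$$

Suppose now that $z=\sum_{i<t}w_iu_ie_i$. The minimum in $\Psi_t(z)$ is then attained at $\hat h_t[\mathbf Z+\mathbf u]$, so

$$\Psi_t(z)\ge\Phi_t+\mathbb E_Z\,z(\hat h_t[\mathbf Z+\mathbf u])\ .$$

Lemma 1 yields

$$\Gamma_t(z)\le\frac\pi2\,\|\mathbf u\|\operatorname{osc}(z)\ . \tag{9}$$

*Step 3: chaining.* Let $\varepsilon_j=2^{1-j}$ for $j=0,\dots,J$. Let $A_r(t)=\{i<t:r_i\ge r\}$, which is empty for $r>J$. Define

$$k_j=k_j(t)=\sup\{r\in\{0,1,\dots\}:\ x_t\text{ is }\varepsilon_j\text{-dependent on }A_r(t)\}\ ,$$

so that $k_j\in\{-\infty,0,\dots,J,+\infty\}$. We have $k_0=+\infty$, and $k_0\ge k_1\ge\dots\ge k_J$ by Lemma 2. Let $m$ be the largest $j$ with $k_j\ge0$.

For each $j\le m$, Lemma 2 provides a functional

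$$\psi_j=\sum_{i\in A_{k_j}(t)}c_ie_i\ ,\qquad\|\mathbf c\|\le1\ ,\qquad\operatorname{osc}(e_t-\psi_j)\le\varepsilon_j\ .$$

If $k_j=+\infty$, then $\psi_j=0$. In particular $\psi_0=0$, and

$$e_t=\sum_{j=1}^m(\psi_j-\psi_{j-1})+(e_t-\psi_m)\ .$$

The $j$th difference has oscillation at most $3\varepsilon_j$. It involves only trials of rank at least $k_j$, so it can be written as $\sum_{i<t}w_iu_ie_i$ with

$$\|\mathbf u\|\le\frac{2\lambda2^{-k_j}}{\pi(J+1)}\ .$$

The functional $g_te_t$ is the average of the $m+1\le J+1$ summands above, each multiplied by $(m+1)g_t$. Apply the convexity of $\Gamma_t$ to this average. By (8) and (9), the $j$th difference contributes at most $3\varepsilon_j\min\{1,\lambda2^{-k_j}\}$.

By (8), the last summand contributes at most $\varepsilon_m$. If $m=J$, this is at most $2/T$. If $m<J$, it equals $2\varepsilon_{m+1}$, and $k_{m+1}=-\infty$. In both cases

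$$\Gamma_t(g_te_t)\le\frac2T+3\sum_{j=1}^J\varepsilon_j\min\{1,\lambda2^{-k_j(t)}\}\ . \tag{10}$$

*Step 4: counting.* Fix $j$ and $0\le r\le J$. The event $k_j(t)<r$ says that $x_t$ is $\varepsilon_j$-independent of $A_r(t)$. It is determined by $r_1,\dots,r_{t-1}$.

Consider the trials on which this event occurs and $r_t\ge r$. Each of their signals is $\varepsilon_j$-independent of the preceding ones, so there are at most $d(\varepsilon_j)$ of them. Taking expectations,

$$2^{-r}\sum_t\Pr\{k_j(t)<r\}\le d(\varepsilon_j)\ .$$

For every possible value $k$ of $k_j(t)$,

$$\min\{1,\lambda2^{-k}\}\le\lambda2^{-J}+2\lambda\sum_{r=0}^J2^{-r}\,\mathbf 1\{k<r\}\ .$$

Indeed, the first term covers $k\ge J$, the term $r=k+1$ covers $0\le k<J$, and the term $r=0$ covers $k=-\infty$. If $d(\varepsilon_j)\ge1$, it follows that

$$\mathbb E\sum_t\min\{1,\lambda2^{-k_j(t)}\}\le\lambda+2\lambda(J+1)d(\varepsilon_j)\le3\lambda(J+1)d(\varepsilon_j)\ .$$

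If $d(\varepsilon_j)=0$, every $k_j(t)$ is $+\infty$ and the sum vanishes. The sum is also at most $T$. With (7) and (10), this gives

$$\sum_tg_t(\gamma_t-f_t(x_t))\le2+\frac{\pi(J+1)^2U}{\lambda}+3\sum_{j=1}^J\min\bigl\{\varepsilon_jT,\ 3\lambda(J+1)\varepsilon_jd(\varepsilon_j)\bigr\}\ . \tag{11}$$

*Step 5: tuning.* Let $\rho=\max\{1,R(T,U)\}$. Then $1\le\rho\le T\le U\le T^2$, so one of the copies has $U/(2\rho)<\lambda\le U/\rho$.

By (2), for each $j\ge1$ either $\varepsilon_jT\le\rho$ or $\varepsilon_jd(\varepsilon_j)\le\rho^2/U$. Each minimum in (11) is therefore at most $3(J+1)\rho$, and the right-hand side is at most $(2\pi+9)(J+1)^2\rho$. Multiply by $4$ and add the cost $2\ln(2J+1)$ of merging the copies. ∎

*Remark.* Inequality (11) holds for arbitrary $g_t\in[-1,1]$. Errors of $1/T$ in the predictions therefore cost $O(1)$ in total. If (4) is minimised only to accuracy $1/T$, the sole change in the proof is an additive $1/T$ in (9), which again costs $O(1)$.

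## 5 Lower Bounds

**Theorem 4.** *Let $n,m$ be positive integers with $nm\le T$.*

*(i) Let $\mathcal F$ be binary, $n\le d$ and $V\ge nm(n+m)/2$. Then $\mathrm{Reg}_T(V)\ge nm/4$ and $M(V)\ge nm$.*

*(ii) Let $\mathcal F$ be arbitrary, $n\le d(\varepsilon)$ and $V\ge2nm(m\sqrt n+m+n)$. Then $\mathrm{Reg}_T(V)\ge\varepsilon^2nm/4$.*

*(iii) Let $\mathcal F$ be convex with $\mathcal F=-\mathcal F$. For all $V\ge T$ and $0<\varepsilon\le1$,*

$$\mathrm{Reg}_T(V)\ge\frac38\min\Bigl\{\varepsilon T,\ \sqrt{\varepsilon\,d^\circ(\varepsilon)\,V}\Bigr\}\ .$$

*Proof.* Take signals $z_1,\dots,z_n$ witnessing the relevant dimension, with witnesses $D_i=h_i^+-h_i^-$ where $h_i^\pm\in\mathcal F$. The data consist of $n$ blocks, and block $i$ repeats $z_i$ for $m$ trials. After trial $nm$ the competitor stops changing and the outcomes equal its predictions. These remaining trials add no churn and do not reduce the regret.

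In (i) and (ii), each outcome in block $i$ is whichever of $h_i^\pm(z_i)$ lies farther from the learner's prediction. The competitor uses the corresponding rule and suffers no loss. On each trial the learner loses at least $1/4$, or makes a mistake, in (i). It loses at least $\varepsilon^2/4$ in (ii). It remains to bound the churn.

In (i), $D_i$ vanishes on earlier blocks. A switch on the $u$th trial of a block, $u\ge2$, thus costs at most $u-1$. Entering block $i$ costs at most $(i-1)m$. The total is at most $nm(m+n)/2$.

In (ii), necessarily $\varepsilon<2$, and $\sum_{j<i}|D_i(z_j)|\le\varepsilon\sqrt n$ by the Cauchy–Schwarz inequality. A switch inside a block costs at most $2m(\sqrt n+1)$, and entering a block costs at most $2nm$. The total is at most $2nm(m\sqrt n+m+n)$.

For (iii) we may assume $d^\circ(\varepsilon)\ge1$. Take

$$n=\min\{d^\circ(\varepsilon),T\}\ ,\qquad m=\Bigl\lfloor\min\bigl\{T/n,\ \sqrt{V/(\varepsilon n)}\bigr\}\Bigr\rfloor\ge1\ .$$

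By convexity and symmetry, a multiple $h_i$ of $D_i/2$ lies in $\mathcal F$, vanishes on earlier blocks, and satisfies $h_i(z_i)=\varepsilon/2$. In block $i$, choose $y_t\in\{-1,1\}$ with $y_t\gamma_t\le0$, and let $f_t=y_th_i$.

The regret on each of these trials is at least $1-(1-\varepsilon/2)^2\ge3\varepsilon/4$. The switches inside a block cost at most $\varepsilon m(m-1)/2$ altogether, and entering the next block costs $\varepsilon m/2$. Hence the churn is at most $\varepsilon nm^2/2\le V$, and the regret is at least

$$\tfrac34\,\varepsilon nm\ge\tfrac38\min\{\varepsilon T,\sqrt{\varepsilon nV}\}\ .$$

If $n=T$, the last minimum equals $\varepsilon T$. So $n$ may be replaced in it by $d^\circ(\varepsilon)$. ∎

## 6 Discussion

We now combine the two sets of bounds, beginning with the question of sublinear regret raised in [1].

Suppose that all $d(\varepsilon)$ with $\varepsilon>0$ are finite and that $V(T)=o(T^2)$. Theorem 2(iii) gives $\limsup_T\mathrm{Reg}_T(V(T))/T\le6\varepsilon$ for every $\varepsilon\in(0,1]$. If instead some $d(\varepsilon)$ is infinite, Theorem 4(ii) with $n=m=\lfloor\sqrt T\rfloor$ gives linear regret with churn $O(T^{7/4})$.

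**Corollary 1.** *For any class $\mathcal F$, the following are equivalent:*

*(a) $\mathrm{Reg}_T(V(T))=o(T)$ whenever $V(T)=o(T^2)$;*

*(b) $d(\varepsilon)<\infty$ for every $\varepsilon>0$.*

For binary classes, apply Theorem 4(i) with $n=d$ and $m=\lfloor\sqrt{V/d}\rfloor$. When $V\ge d^3$ we have $m\ge n$, so the churn is at most $dm^2\le V$. Theorem 2 supplies the upper bounds.

**Corollary 2.** *For every binary class and every $V\ge d^3$,*

$$\tfrac12\sqrt{dV}\ \le\ M(V)\ \le\ 4d+5\sqrt{dV\log_2(10d)}\ .$$

*If also $V\le T^2/d$, then $\frac18\sqrt{dV}\le\mathrm{Reg}_T(V)\le O(\sqrt{dV\ln T})$.*

For example, let $|X|=N$. The indicators of single points, together with the zero function, have VC and Littlestone dimension $1$. The class of all binary functions has both dimensions equal to $N$. Both classes have $d=N$, so for large $V$ they are equally hard to track up to a logarithmic factor.

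For kernels, let $V\ge T$ and $R(T,V)\ge2$. Choose $\varepsilon$ at which the minimum in (2) is at least $R(T,V)/2$. Then $\varepsilon\ge1/T$. Replacing $d(\varepsilon)$ by $n=\min\{d(\varepsilon),T\}$ leaves that minimum unchanged. Apply Lemma 3, in which now $\Lambda\le\ln(1+4T^3)$, and then Theorem 4(iii) at scale $\varepsilon/(8\sqrt\Lambda)$. In the other direction, use Theorem 3 and $R(T,V+T)\le\sqrt2\,R(T,V)$.

**Corollary 3.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal F$ be the unit ball of any RKHS with $k(x,x)\le1$. If $V\ge T$ and $R(T,V)\ge2$, then*

$$\frac{c\,R(T,V)}{(\ln T)^{3/4}}\ \le\ \mathrm{Reg}_T(V)\ \le\ C\,R(T,V)(\ln T)^2\ .$$

*PPA attains the upper bound for all such $V$ simultaneously.*

Write $V=\Delta T^2$ with $1/T\le\Delta\le1$. Up to logarithmic factors, the optimal regret per trial takes the following values.

- For the linear kernel on the unit ball of $\mathbb R^n$ it is $\min\{1,\sqrt{n\Delta}\}$, since $d(1)\ge n$ and $d(\varepsilon)=O(n\ln(2/\varepsilon))$ [11].
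- For a kernel with $d(\varepsilon)$ of order $\varepsilon^{-p}$ it is of order $\Delta^{1/2}$ if $p\le1$, and $\Delta^{1/(1+p)}$ if $p>1$. Here the constants depend on the kernel.

One could also charge a change on all $T$ signals, future ones included. This only increases the churn, so the upper bounds remain valid. For binary classes we can identify the governing parameter in that model too.

Let $M^*(V)$ be the corresponding optimal mistake bound. Let $d^*\le d$ be the largest size of a set of signals each of which is $0$-independent of *all* the others. This is the non-redundancy, in the sense of [21], of the supports of $\mathcal D$.

**Theorem 5.** *For a binary class on a finite set $X$ and $V\ge2(d^*)^3$,*

$$\tfrac13\sqrt{d^*V}\ \le\ M^*(V)\ \le\ O\Bigl(d^*\ln(2|X|)+\sqrt{d^*V\ln(2d^*)}\Bigr)\ .$$

*Proof.* For the lower bound, use the construction of Theorem 4(i) with $n=d^*$, $m=\lfloor\sqrt{V/(2n)}\rfloor\ge n$ and $T=nm$. A switch inside a block now costs $m$, and entering a block costs at most $nm$. The total is at most $2nm^2\le V$.

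For the upper bound, modify the experts of Theorem 2(ii). An expert now fixes in advance at most $d^*$ anchors in $X$ and their initial registers. This choice is uniform among at most $(2|X|+1)^{d^*}$ possibilities. The expert uses a free value when the signal is $0$-independent of its anchors. The prior uses $d^*$ in place of $d$.

Sample each of the $M$ retained trials independently with probability $1/\lambda$, where $\lambda\ge1$. At most $d^*$ sampled trials are $0$-independent of the other sampled trials. Whether trial $t$ is $0$-independent of the sampled trials other than $t$ does not depend on whether $t$ is sampled. So on average at most $\lambda d^*$ retained trials are $0$-independent of the sample. The expected churn on the sample is at most $V/\lambda$.

Repeatedly discard a sampled signal that is $0$-dependent on the remaining ones. This does not change which signals depend on the sample, and it leaves at most $d^*$ anchors. Averaging the halving bound of Theorem 2(ii) over samples gives

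$$M\le d^*\log_2(2|X|+1)+\lambda d^*+\frac V\lambda\log_2(10d^*)+\frac M{4\ln2}\ .$$

It remains to optimise $\lambda$. ∎

Some gaps remain. We do not know whether the factor $\sqrt{\log_2(10d)}$ in Corollary 2 is necessary. The bounds need not match for $V<d^3$ in the binary case or for $V<T$ in the kernel case. For general real-valued classes we have characterised sublinear regret but not its rate, and the Anchor Algorithm is not computationally efficient.

## Appendix

**Lemma 1.** *Let $\mathbf Z$ have independent coordinates with density $\cos^2(\pi z/2)$ on $[-1,1]$. If a measurable function $\varphi$ takes values in an interval of length $\omega$, then for every $\mathbf u$,*

$$|\mathbb E\varphi(\mathbf Z)-\mathbb E\varphi(\mathbf Z+\mathbf u)|\le\frac\pi2\,\omega\,\|\mathbf u\|\ .$$

*Proof.* The joint density $p$ is continuously differentiable on the whole space. Therefore

$$\int|p(\mathbf z)-p(\mathbf z-\mathbf u)|\,d\mathbf z\le\int|\langle\mathbf u,\nabla p(\mathbf z)\rangle|\,d\mathbf z=\pi\,\mathbb E\Bigl|\sum_iu_i\tan\frac{\pi Z_i}2\Bigr|\le\pi\|\mathbf u\|\ .$$

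The last step holds because the tangents are independent, centred, and have second moment $\int_{-1}^1\sin^2(\pi z/2)\,dz=1$. After subtracting a constant we may assume $|\varphi|\le\omega/2$, and the claim follows. ∎

The next lemma is the standard duality of optimal recovery (compare [22]).

**Lemma 2.** *Let $\mathcal F$ be convex, let $\varepsilon>0$, and let $x$ be $\varepsilon$-dependent on $B=(z_1,\dots,z_b)$. Then $x$ is $\varepsilon'$-dependent on $B$ for every $\varepsilon'\ge\varepsilon$. Moreover, there is $\mathbf c\in\mathbb R^b$ with $\|\mathbf c\|\le1$ such that*

$$D(x)-\sum_ic_iD(z_i)\le\varepsilon\qquad\text{for all }D\in\mathcal D\ .$$

*Proof.* The set $\mathcal D$ is convex and contains $0$. If $\|D\|_B>\varepsilon$, apply the definition of dependence to $\varepsilon D/\|D\|_B\in\mathcal D$. This shows that

$$|D(x)|\le\max\{\varepsilon,\|D\|_B\}\qquad\text{for all }D\in\mathcal D\ ,$$

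which gives the first claim. For the second, the minimax theorem yields

$$\min_{\|\mathbf c\|\le1}\ \sup_{D\in\mathcal D}\Bigl\{D(x)-\sum_ic_iD(z_i)\Bigr\}=\sup_{D\in\mathcal D}\bigl\{D(x)-\|D\|_B\bigr\}\le\varepsilon\ .\qquad∎$$

The determinant estimate in the last lemma is familiar from [11, 23].

**Lemma 3.** *Let $\mathcal F$ be the unit ball of an RKHS with $k(x,x)\le1$. Let $0<\varepsilon\le1$, let $1\le n\le d(\varepsilon)$ be an integer, and put $\Lambda=\ln(1+4n/\varepsilon^2)$. Then*

$$d^\circ\Bigl(\frac{\varepsilon}{8\sqrt\Lambda}\Bigr)\ge\frac n{10\Lambda}\ .$$

*Proof.* Take $n$ signals, each $\varepsilon$-independent of its predecessors. Let $\phi_1,\dots,\phi_n$ be their feature vectors and $\mathbf K$ their kernel matrix. Put $\mu=\varepsilon^2/4$ and $\mathbf A_i=\mu\mathbf I+\sum_{j<i}\phi_j\otimes\phi_j$.

The $i$th witness has $\|D_i\|\le2$, so $\langle D_i,\mathbf A_iD_i\rangle\le2\varepsilon^2$. It also has $|\langle D_i,\phi_i\rangle|>\varepsilon$. The Cauchy–Schwarz inequality gives $\langle\phi_i,\mathbf A_i^{-1}\phi_i\rangle>1/2$. Hence

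$$\ln\det(\mathbf I+\mathbf K/\mu)=\sum_i\ln\bigl(1+\langle\phi_i,\mathbf A_i^{-1}\phi_i\rangle\bigr)>\frac{2n}5\ .$$

The eigenvalues of $\mathbf K$ not exceeding $\mu/5$ contribute at most $n/5$ to the left-hand side. Every eigenvalue is at most $n$ and so contributes at most $\Lambda$. The number $q$ of eigenvalues above $\mu/5$ is therefore at least $n/(5\Lambda)$.

Now select feature vectors greedily. Suppose that $i\le q/2$ have been selected. The sum of the squared distances of all $n$ vectors from their span is at least the sum of all but the $i$ largest eigenvalues of $\mathbf K$. That sum exceeds $q\mu/10$, so some vector lies at squared distance greater than

$$\frac{q\mu}{10n}\ge\frac{\varepsilon^2}{200\Lambda}\ .$$

Select it, and let $h$ be the unit vector along its component orthogonal to the span. Then $2h\in\mathcal D$ vanishes on the previously selected signals, and at the new signal it exceeds $\varepsilon/\sqrt{50\Lambda}>\varepsilon/(8\sqrt\Lambda)$. The process selects more than $q/2\ge n/(10\Lambda)$ signals. ∎
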